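# When Does the Interaction Graph Decide Model Collapse?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu, Zhou and Su recently proposed a topological criterion for model collapse in networks of models trained on each other's outputs: a model collapses exactly when it lies downstream of models that no stable data source can reach. Their analysis needs either strongly concentrated designs or a limit in which the sample size diverges before the number of training cycles does. We determine what happens at a fixed sample size.

For linear regression with i.i.d. covariates, constant sample sizes and disjoint training sets, we give a necessary and sufficient condition for collapse on every graph. Besides topology, it involves one explicit spectral radius, and the risk grows exponentially when this radius exceeds one. For Gaussian covariates in dimension $d$, the topological criterion is correct on all graphs if and only if models train on $n\ge 2d+1$ samples. For a class of M-estimators that includes logistic and Poisson regression, we prove matching bounds valid at all cycles $t$: the risk has order $\min\{t/n,1\}$ on one side of the criterion and $1/n$ on the other.

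## 1 Introduction

The output of one generative model is now routinely part of the training set of another, through web data or through distillation. Estimation errors therefore pass between models and across generations. *Model collapse* [13] is the possibility that these errors build up until a model is far worse than one trained on equally many natural samples. Since a model is retrained many times on datasets of limited size, it is important to understand collapse when the sample size is fixed and the number of cycles grows.

### 1.1 Learning from a model's own outputs

Most theory concerns a single model. When its training data are entirely replaced in each cycle, its error accumulates like a random walk [5, 20]. Retaining or adding natural data can prevent this [3, 7, 9]. For accumulated data, Barzilai and Shamir [1] give non-asymptotic guarantees for maximum likelihood up to a horizon depending on the sample size, and Turgeman and Tirer [15] give a sharp consistency criterion for Gaussian estimation.

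### 1.2 Learning on an interaction graph

Vu, Reeves and Wenger [17] compute the moments of all-to-all interacting linear models with deterministic features. Wei, Zhang and Zhang [18] give sufficient spectral conditions for local stability of population-level retraining on a weighted graph, without sampling error.

The closest work is that of Wu, Zhou and Su [19], whose framework and criterion we use. Their linear regression theorems assume that the designs concentrate within a tolerance exponentially small in the number of models. Their M-estimation theorem concerns asymptotic covariances, so it takes $n\to\infty$ before $t\to\infty$. This leaves a question:

> *At a fixed sample size, does the graph still decide which models collapse?*

### 1.3 Main contributions

**An exact criterion.** For linear regression with constant sample sizes and disjoint training sets, a model avoids collapse if and only if it passes the topological test and an explicit gain $R(\mu)$ is below one (Theorem 3.4). No concentration is assumed. The gain measures an effect that vanishes as $n\to\infty$: random covariates turn disagreement among teachers into new noise, which creates further disagreement.

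**A sharp sample size threshold.** The collapse half of the topological criterion holds at every sample size (Theorem 3.3). For Gaussian covariates, the other half holds on all graphs exactly when $n\ge2d+1$ (Theorem 3.5). Under fourth-moment and small-ball conditions, $n\ge Cd$ suffices, with $C$ independent of the graph. We also show that the non-collapse theorem for linear regression in [19] needs an additional hypothesis (Proposition 3.7).

**Matching rates at all cycles.** For generalized linear models and exponential families on compact convex parameter sets, and for localized smooth M-estimators, the risk ratio has order $t\wedge n$ or order one, according to the topological criterion (Theorem 4.1).

### 1.4 Organization

Section 2 recalls the framework. Sections 3 and 4 treat linear regression and M-estimation. Appendix A proves the theorems, and Appendices B and C prove the supporting results.

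### 1.5 Notation

We write $\|\cdot\|$ for Euclidean and operator norms, $\rho(\cdot)$ for the spectral radius, and $\preceq$ for the semidefinite order, applied componentwise to tuples of matrices. Positive constants $c,C$ may change from line to line and never depend on $t$. We write $a\asymp b$ if $cb\le a\le Cb$.

## 2 The directed graph framework

Let $\mathcal G=(\mathcal M,\mathcal E)$ be a directed graph on $K$ models, with self-loops allowed. An edge $\nu\to\mu$ means that $\mu$ trains on outputs of its *parent* $\nu$. Let $\mathcal M_u$ be the set of models without parents, and let $\mathcal M_l=\mathcal M\setminus\mathcal M_u$. Call $\nu$ *upstream* of $\mu$ if $\nu=\mu$ or a directed path leads from $\nu$ to $\mu$. Following [19], define:

- $\mathcal M_l^\infty$, the models in $\mathcal M_l$ with no member of $\mathcal M_u$ upstream;
- $\mathcal M_l^{\rm c}$, the models with a member of $\mathcal M_l^\infty$ upstream;
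- $\mathcal M_l^{\rm nc}=\mathcal M_l\setminus\mathcal M_l^{\rm c}$.

At cycle $0$, each model is either a natural source in $\mathcal M_u$, holding the true parameter $\beta_*\in\mathbb R^d$, or is fitted to its own $n_{0,\mu}$ natural samples. Models in $\mathcal M_u$ never change afterwards. In cycle $t\ge1$, each $\nu$ generates samples from its estimate $\hat\beta_{t-1,\nu}$. All these samples are independent given the history $\mathcal F_{t-1}$.

Along each edge $\nu\to\mu$, a prescribed subset of $n_{t,\nu\to\mu}\ge1$ samples is sent. Model $\mu$ is then refitted on the $n_{t,\mu}=\sum_\nu n_{t,\nu\to\mu}$ samples it receives. A sample may be sent to several models. We call the system *disjoint* if this never happens, and *stationary* if $n_{t,\nu\to\mu}$ does not depend on $t$.

Put $e_{t,\mu}=\hat\beta_{t,\mu}-\beta_*$ and $r_{t,\mu}=\mathbb E\|e_{t,\mu}\|^2$. Let $r^*_{t,\mu}$ be the risk of the same estimator on $n_{t,\mu}$ natural samples. Model $\mu$ *collapses* if $\limsup_t r_{t,\mu}/r^*_{t,\mu}=\infty$. The *topological criterion* is the assertion that the collapsing models of $\mathcal M_l$ are exactly those in $\mathcal M_l^{\rm c}$.

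Define stochastic matrices by $P_t(\mu,\nu)=n_{t,\nu\to\mu}/n_{t,\mu}$ on edges, $P_t(\mu,\mu)=1$ for $\mu\in\mathcal M_u$, and zero elsewhere. Set
$$J_{t,s}=P_tP_{t-1}\cdots P_{s+1},\qquad J_{t,t}=I,\qquad h_{t,s}(\mu)=\sum_{w\in\mathcal M_l}J_{t,s}(\mu,w).$$
Thus $J_{t,s}(\mu,\cdot)$ is the law of a walk that starts at $\mu$ and takes $t-s$ steps from child to parent, with absorption in $\mathcal M_u$. The following estimate is implicit in [19].

**Lemma 2.1.** *Suppose $P_t(\mu,\nu)\ge\alpha>0$ for all $t$ and all edges $\nu\to\mu$. If $\mu\in\mathcal M_l^{\rm c}$, then $h_{t,s}(\mu)\ge\alpha^K$ for all $s\le t$. If $\mu\in\mathcal M_l^{\rm nc}$, then $\sum_{s=1}^th_{t,s}(\mu)\le K\alpha^{-K}$.*

*Proof.* In the first case, with probability at least $\alpha^K$ the walk follows a shortest path into $\mathcal M_l^\infty$, which it cannot leave. In the second case, every node it can visit is within $K$ steps of $\mathcal M_u$. Hence $h_{t,s}(\mu)\le(1-\alpha^K)^{\lfloor(t-s)/K\rfloor}$. ∎

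## 3 Results for linear regression

### 3.1 Setting and assumptions

A model with parameter $b$ generates pairs $(x,\,x^\top b+\varepsilon)$, and all models are fitted by ordinary least squares (OLS). For $n$ covariates, write
$$S_n=\sum_{i=1}^nx_ix_i^\top,\qquad T_i=S_n^{-1}x_ix_i^\top,\qquad G_i=T_i-I/n.$$

**Assumption 1.** The pairs $(x,\varepsilon)$ are i.i.d. across all samples. The noise is independent of $x$, with mean zero and variance $\sigma^2\in(0,\infty)$, and $\mathbb E xx^\top=I$. Every training size $n$ is *admissible*, meaning that $n\ge2$, $S_n$ is almost surely invertible, $\mathbb E\operatorname{Tr}S_n^{-1}<\infty$ and $\mathbb E\|T_1\|^2<\infty$.

Any nonsingular $\mathbb E xx^\top$ reduces to $I$ by a linear change of variables, which alters risks only by bounded factors. Admissibility ensures that the risks are finite.

### 3.2 An exact one-step identity

Define a linear map on symmetric matrices, and an associated number, by
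$$\Theta_n(M)=\frac{n^2}{n-1}\,\mathbb E[G_1MG_1^\top],\qquad \theta_n=\frac{n^2}{n-1}\,\big\|\mathbb E[G_1^\top G_1]\big\|.$$
The map $\Theta_n$ preserves positive semidefiniteness, and $\operatorname{Tr}\Theta_n(M)\le\theta_n\operatorname{Tr}M$ for $M\succeq0$. If $\mathbb E[G_1^\top G_1]$ is a multiple of $I$, equality holds and $\rho(\Theta_n)=\theta_n$.

**Lemma 3.1.** *Let $\hat\beta$ be the OLS fit to $y_i=x_i^\top b_i+\varepsilon_i$, $i\le n$, with deterministic $b_i$. Put $\bar b=\frac1n\sum_ib_i$ and $D=\frac1n\sum_i(b_i-\bar b)(b_i-\bar b)^\top$. Then*
$$\mathbb E\hat\beta=\bar b,\qquad \operatorname{Cov}(\hat\beta)=\sigma^2\,\mathbb ES_n^{-1}+\Theta_n(D).$$

A single fit to pooled heterogeneous data has been analyzed in proportional asymptotics in [6, 21]. We need an identity that is exact for each $n$ and each design, because we iterate it indefinitely.

**Proposition 3.2.**

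*(a) If $x\sim\mathsf N(0,I_d)$, every $n\ge d+2$ is admissible, and*
$$\rho(\Theta_n)=\theta_n=1-\frac{n\,[\,n(n-2d-1)+2\,]}{(n-1)(n+2)(n-d-1)}.$$
*Thus $\theta_n<1$ for $n\ge2d+1$, and $\theta_n>1$ for $d+2\le n\le2d$.*

*(b) Suppose $\mathbb Exx^\top=I$, $\mathbb E(v^\top x)^4\le A$ and $\mathbb P(|v^\top x|\le u)\le(Au)^\gamma$ for all unit $v$ and $u>0$, where $\gamma\in(0,1]$. There is $C=C(A,\gamma)$ such that every $n\ge Cd$ is admissible and satisfies $\theta_n\le Cd/n\le 1$.*

Both results are proved in Appendix B.

### 3.3 Main results

Our first theorem allows overlapping training sets and time-varying sample sizes.

**Theorem 3.3.** *Under Assumption 1, let $\mu\in\mathcal M_l$ and $t\ge1$.*

*(a) We have*
$$r_{t,\mu}\ge\sigma^2d\sum_{s=1}^t\sum_{w\in\mathcal M_l}\frac{J_{t,s}(\mu,w)^2}{n_{s,w}}.$$

*(b) If $\theta_n\le1$ for every training size in use, then*
$$r_{t,\mu}\le\max_wr_{0,w}+\sum_{s=1}^t\sum_{w\in\mathcal M_l}J_{t,s}(\mu,w)\,r^*_{s,w}.$$

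*(c) Suppose the training sizes are bounded. Then $r_{t,\mu}/r^*_{t,\mu}\ge ct$ on $\mathcal M_l^{\rm c}$. Under the hypothesis of (b), the ratio is $\asymp t$ on $\mathcal M_l^{\rm c}$ and $\asymp1$ on $\mathcal M_l^{\rm nc}$.*

The proof is in Appendix A.1. Combined with Lemma 2.1, parts (a) and (b) give both linear regression conclusions of [19] for i.i.d. data. The concentration assumption there is dropped for collapse, and is replaced by $\theta_n\le1$ for non-collapse.

We next remove the condition on $\theta_n$. In a stationary system, write $P=P_t$ and $n_\mu=n_{t,\mu}$, and define
$$\gamma_k(\mu,w)=\sum_\nu P(\mu,\nu)\big(P^k(\nu,w)-P^{k+1}(\mu,w)\big)^2\in[0,1].$$
For a strongly connected component $\mathcal C\subseteq\mathcal M_l$, let $\Gamma_{\mathcal C}=(\sum_{k\ge0}\gamma_k(\mu,w))_{\mu,w\in\mathcal C}$. Appendix A.2 shows that these series converge. Let $R_{\mathcal C}$ be the spectral radius of the following map on tuples of symmetric matrices:
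$$(V_w)_{w\in\mathcal C}\longmapsto\Big(\Theta_{n_\mu}\Big(\sum_{w\in\mathcal C}\Gamma_{\mathcal C}(\mu,w)V_w\Big)\Big)_{\mu\in\mathcal C}.\tag{1}$$
The *gain* $R(\mu)$ is the maximum of $R_{\mathcal C}$ over components upstream of $\mu$. If all training sizes equal $n$, the map (1) is $\Gamma_{\mathcal C}\otimes\Theta_n$, so the graph and the design separate:
$$R_{\mathcal C}=\rho(\Gamma_{\mathcal C})\,\rho(\Theta_n).\tag{2}$$

**Theorem 3.4.** *Consider a stationary disjoint system under Assumption 1. A model $\mu\in\mathcal M_l$ avoids collapse if and only if*
$$\mu\in\mathcal M_l^{\rm nc}\quad\text{and}\quad R(\mu)<1.$$
*More precisely, as $t\to\infty$:*

*(a) If $R(\mu)<1$, then $r_{t,\mu}\asymp1$ for $\mu\in\mathcal M_l^{\rm nc}$ and $r_{t,\mu}\asymp t$ for $\mu\in\mathcal M_l^{\rm c}$.*

*(b) If $R(\mu)=1$, then $ct\le r_{t,\mu}\le e^{o(t)}$.*

*(c) If $R(\mu)>1$, then $r_{t,\mu}\ge c\lambda^t$ for some $\lambda>1$.*

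The proof is in Appendix A.2. Testing mean-square stability through the spectral radius of a variance gain is an idea from stochastic control [11]. Here the gain has enough structure to be maximized over all graphs.

**Theorem 3.5.** *Under Assumption 1, the topological criterion holds for every stationary disjoint system with common training size $n$ if and only if $\rho(\Theta_n)\le1$. If $\rho(\Theta_n)>1$, there is a ring of models, each with two parents and each in $\mathcal M_l^{\rm nc}$, whose risks all grow exponentially.*

*In particular, for centered Gaussian covariates and $n\ge d+2$, the criterion holds on all graphs if and only if $n\ge2d+1$.*

The proof is in Appendix A.3. By Theorem 3.3(c), Gaussian training sizes of at least $2d+1$ also suffice when the datasets overlap and the sizes vary within a bounded range.

### 3.4 Examples

**Example 3.6 (One model).** Let a model draw a fraction $p\in(0,1)$ of its data from itself and the rest from a natural source. Then $\gamma_k=p(1-p)p^{2k}$, so
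$$R=\rho(\Theta_n)\,\frac{p}{1+p}.$$
For Gaussian covariates with $d\to\infty$ and $n/d\to\psi>1$, we have $\theta_n\to1/(\psi-1)$. A single model is therefore safe for every $p$ once $\psi>3/2$. For $3/2<\psi<2$, networks can collapse although this single model cannot.

The same graph shows that concentration in probability is not enough to prevent collapse.

**Proposition 3.7.** *For the graph of Example 3.6 with $p=1/2$ and $d=2$, there is an i.i.d. Gaussian-mixture design that satisfies all hypotheses of the non-collapse theorem in [19, Sections 3.3–3.4], but whose risk ratio grows exponentially.*

The proof is in Appendix B.3. The argument in [19] uses the bound $\|(A+B)^{-1}A\|\le1$ for Gram matrices $A,B$. This matrix has eigenvalues in $[0,1]$, but it is not symmetric and its norm can be arbitrarily large. The asymptotic results of [19] are unaffected.

## 4 Results for M-estimation

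### 4.1 Setting and assumptions

Now a model with parameter $b$ generates $z\sim\mathsf P_b$. Each fit is a measurable minimizer of the empirical average of a loss $L(\beta,z)$ over a compact convex set $\mathcal B$, with $\beta_*\in\operatorname{int}\mathcal B$. Some constraint is needed at a fixed sample size: the unconstrained logistic estimator, for example, fails to exist with positive probability. Define
$$g(\beta,b)=\mathbb E_b\nabla L(\beta,z),\qquad H(b)=\mathbb E_b\nabla^2L(b,z).$$

**Assumption 2.** All training sizes lie in $[n,\kappa n]$ for an integer $n$, and $P_t(\mu,\nu)\ge\alpha>0$ on edges. Overlap and time variation are allowed.

**Assumption 3.** The loss is $C^3$ in $\beta$ near $\mathcal B$, and $g$ is $C^2$ on $\mathcal B^2$ with $g(b,b)=0$. Let $G(z)=\sup_{\beta\in\mathcal B}\max_{1\le j\le3}\|\nabla^jL(\beta,z)\|$. Uniformly over $\beta,b\in\mathcal B$,
$$\mathbb E_bG(z)^2\le C,\qquad \mathbb E_b\|\nabla L(b,z)\|^4\le C,\qquad \mathrm{KL}(\mathsf P_\beta\|\mathsf P_b)\le C\|\beta-b\|^2,$$
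$$H(b)\succeq cI,\qquad \operatorname{Cov}_b(\nabla L(b,z))\succeq cI.$$

The last assumption asks for a potential that pooling does not increase at the population level. Section 4.3 verifies it.

**Assumption 4.** There are $c_0,\tau>0$, a function $\Phi\in C^1(\mathcal B)$ with $\Phi(\beta_*)=0$, and a Lipschitz map $a:\mathcal B\to\mathcal B$ with the following properties. For all $\beta,b\in\mathcal B$, the closed ball of radius $\tau$ about $a(\beta)$ lies in $\mathcal B$, and
$$\|\nabla\Phi(\beta)\|\le c_0^{-1}\|\beta-\beta_*\|,\qquad\langle\nabla\Phi(\beta),\beta-\beta_*\rangle\ge c_0\|\beta-\beta_*\|^2,\tag{3}$$
$$\Phi(b)\ge\Phi(\beta)+\langle g(\beta,b),a(\beta)-\beta\rangle+c_0\|\beta-b\|^2.\tag{4}$$

### 4.2 Main result

**Theorem 4.1.** *Under Assumptions 2–4, there is $n_0$ such that, for all $n\ge n_0$, all $t\ge1$ and all $\mu\in\mathcal M_l$, we have $r^*_{t,\mu}\asymp1/n$ and*
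$$\frac{r_{t,\mu}}{r^*_{t,\mu}}\asymp\begin{cases}t\wedge n,&\mu\in\mathcal M_l^{\rm c},\\ 1,&\mu\in\mathcal M_l^{\rm nc}.\end{cases}$$
*The constants and $n_0$ depend only on $K,\alpha,\kappa$ and the statistical model, and not on $n$ or $t$.*

The proof is in Appendix A.4. On a compact parameter set the ratio cannot exceed order $n$, so saturation at this order is the form that collapse takes. A model in $\mathcal M_l^{\rm c}$ reaches constant risk after order $n$ cycles, and its risk stays of that order forever. A model in $\mathcal M_l^{\rm nc}$ keeps the parametric rate at all times. The asymptotic theorem of [19] has weaker regularity assumptions, but it gives no bound when $t$ grows with $n$.

### 4.3 Examples

**Proposition 4.2.** *Under Assumption 3, Assumption 4 holds in each of these cases:*

*(a) $g(\beta,b)=\nabla\Psi(\beta)-\nabla\Psi(b)$ for some function $\Psi$;*

*(b) $\mathcal B$ is replaced by a closed ball about $\beta_*$ of sufficiently small radius, which depends only on the statistical model.*

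The proof is in Appendix C.2.

Case (a) covers the generalized linear loss $L=-y\,x^\top\beta+A(x^\top\beta)$ on any compact convex $\mathcal B$, with $\Psi(\beta)=\mathbb EA(x^\top\beta)$. For these models the score covariance is $H=\nabla^2\Psi$, and the KL divergence is the Bregman divergence of $\Psi$. Given $\mathbb Exx^\top\succ0$, Assumption 3 thus reduces to moment bounds. It holds for:

- logistic regression, if $\mathbb E\|x\|^6<\infty$;
- linear regression with standard Gaussian noise, if $\mathbb E\|x\|^8<\infty$;
- Poisson regression, if $\mathbb Ee^{u\|x\|}<\infty$ for all $u$.

Case (a) also covers minimal exponential families when $\mathcal B$ lies in the interior of the natural parameter space. Case (b) covers the localized version of every estimator satisfying Assumption 3, including those with nonconvex losses.

## References

[1] D. Barzilai and O. Shamir. When models don't collapse: On the consistency of iterative MLE. 2025.

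[2] A. Berman and R. Plemmons. *Nonnegative Matrices in the Mathematical Sciences*. SIAM, 1994.

[3] Q. Bertrand, A. J. Bose, A. Duplessis, M. Jiralerspong and G. Gidel. On the stability of iterative retraining of generative models on their own data. ICLR, 2024.

[4] G. Chen and M. Teboulle. Convergence analysis of a proximal-like minimization algorithm using Bregman functions. *SIAM J. Optim.* 3, 1993.

[5] E. Dohmatob, Y. Feng and J. Kempe. Model collapse demystified: The case of regression. NeurIPS, 2024.

[6] E. Dohmatob, Y. Feng, A. Subramonian and J. Kempe. Strong model collapse. arXiv:2410.04840.

[7] M. Gerstgrasser et al. Is model collapse inevitable? Breaking the curse of recursion by accumulating real and synthetic data. COLM, 2024.

[8] P. Hall and C. C. Heyde. *Martingale Limit Theory and Its Application*. Academic Press, 1980.

[9] H. He, S. Xu and G. Cheng. Recursive learning without collapse: A weighting-based stabilization framework. arXiv:2502.18049.

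[10] R. J. Muirhead. *Aspects of Multivariate Statistical Theory*. Wiley, 1982.

[11] J. Lu and R. E. Skelton. Mean-square small gain theorem for stochastic control: Discrete-time case. *IEEE Trans. Automat. Control* 47, 2002.

[12] J. Mourtada. Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices. *Ann. Statist.* 50, 2022. arXiv:1912.10754.

[13] I. Shumailov et al. AI models collapse when trained on recursively generated data. *Nature* 631, 2024.

[14] H. Tanaka. Stochastic differential equations with reflecting boundary condition in convex regions. *Hiroshima Math. J.* 9, 1979.

[15] R. Turgeman and T. Tirer. Model collapse is avoidable even as real data vanishes: A sharp criterion for iterative Gaussian estimation. arXiv:2611.00259.

[16] A. van der Vaart and J. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

[17] H. A. Vu, G. Reeves and E. Wenger. What happens when generative AI models train recursively on each others' outputs? arXiv:2505.21677.

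[18] X. Wei, Y. Zhang and X. Zhang. Stability and diversity of networked self-consuming generative ecosystems. arXiv:2610.09409.

[19] Y. Wu, K. Zhou and W. Su. When does model collapse occur in structured interactive learning? arXiv:2605.20151.

[20] S. Xu, H. He and G. Cheng. A probabilistic perspective on model collapse. arXiv:2505.13947.

[21] F. Yang, H. R. Zhang, S. Wu, C. Ré and W. J. Su. Precise high-dimensional asymptotics for quantifying heterogeneous transfers. arXiv:2010.11750.

## A Proofs of the main results

In the linear setting, define the innovations
$$\xi_{0,w}=e_{0,w},\qquad \xi_{s,w}=e_{s,w}-\sum_\nu P_s(w,\nu)e_{s-1,\nu}\quad(s\ge1).$$
They vanish for $w\in\mathcal M_u$ and $s\ge1$. By Lemma 3.1 they are square-integrable martingale differences, and
$$e_{t,\mu}=\sum_{s=0}^t\sum_wJ_{t,s}(\mu,w)\,\xi_{s,w}.\tag{5}$$
Throughout, $w\ni i$ means that model $w$ trains on sample $i$.

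### A.1 Proof of Theorem 3.3

**(a)** Fix $s\ge1$ and abbreviate $J_w=J_{t,s}(\mu,w)$. Let $S_w$ be the Gram matrix of model $w$ in cycle $s$. The $s$-th term of (5) is a function of $\mathcal F_{s-1}$ and the current covariates, plus
$$\sum_i\varepsilon_iu_i,\qquad u_i=\sum_{w\ni i}J_wS_w^{-1}x_i.$$
Its second moment is therefore at least $\sigma^2\sum_i\mathbb E\|u_i\|^2$.

Exchangeability gives $\mathbb E\,x_i^\top S_w^{-1}x_i=d/n_{s,w}$ when $w\ni i$. Since $\mathbb E\|x_i\|^2=d$, Cauchy–Schwarz yields
$$\mathbb E\|u_i\|^2\ge\frac{(\mathbb E\,x_i^\top u_i)^2}{d}=d\Big(\sum_{w\ni i}\frac{J_w}{n_{s,w}}\Big)^2\ge d\sum_{w\ni i}\frac{J_w^2}{n_{s,w}^2}.$$
Sum over $i$, and then over the orthogonal terms of (5).

**(b)** Put $\bar e=\sum_\nu P_t(\mu,\nu)e_{t-1,\nu}$. Applying Lemma 3.1 given $\mathcal F_{t-1}$,
$$r_{t,\mu}\le\mathbb E\|\bar e\|^2+\theta_{n_{t,\mu}}\Big(\sum_\nu P_t(\mu,\nu)r_{t-1,\nu}-\mathbb E\|\bar e\|^2\Big)+r^*_{t,\mu}.$$
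The bracket is nonnegative, so $r_{t,\mu}\le\sum_\nu P_t(\mu,\nu)r_{t-1,\nu}+r^*_{t,\mu}$. Iterating proves (b).

**(c)** With bounded sizes, Lemma 2.1 applies for some $\alpha>0$, and the oracle risks take finitely many positive values. Combine the lemma with (a), (b) and the inequality $\sum_{w\in\mathcal M_l}J_{t,s}(\mu,w)^2\ge h_{t,s}(\mu)^2/K$. The term $s=t$ in (a) gives the constant lower bound on $\mathcal M_l^{\rm nc}$. ∎

### A.2 Proof of Theorem 3.4

**A renewal equation.** Let $V_{t,w}=\mathbb E\,\xi_{t,w}\xi_{t,w}^\top$. In a disjoint system, the innovations of one cycle are conditionally independent. All innovations are therefore uncorrelated, and (5) gives
$$r_{t,\mu}=\sum_{k=0}^t\sum_wP^k(\mu,w)^2\operatorname{Tr}V_{t-k,w}.\tag{6}$$
Also by (5),
$$e_{t-1,\nu}-\sum_{\nu'}P(\mu,\nu')e_{t-1,\nu'}=\sum_{k=0}^{t-1}\sum_w\big(P^k(\nu,w)-P^{k+1}(\mu,w)\big)\xi_{t-1-k,w}.$$
Put $N_\mu=\sigma^2\mathbb ES_{n_\mu}^{-1}\succ0$. For $\mu\in\mathcal M_l$ and $t\ge1$, Lemma 3.1 now yields
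$$V_{t,\mu}=N_\mu+\Theta_{n_\mu}\Big(\sum_{k=0}^{t-1}\sum_w\gamma_k(\mu,w)V_{t-1-k,w}\Big).\tag{7}$$

Call a component $\mathcal C\subseteq\mathcal M_l$ *closed* if no edge enters it from outside. Closed components lie in $\mathcal M_l^\infty$, and every node of $\mathcal M_l^\infty$ has one upstream. Hence $\mu\in\mathcal M_l^{\rm c}$ exactly when a closed component is upstream of $\mu$.

If $w$ belongs to a non-closed component, it is transient for $P$. Then $P^k(\cdot,w)$ and $\gamma_k(\cdot,w)$ decay exponentially in $k$. If $\mathcal C$ is closed and $\mu\in\mathcal C$, all parents of $\mu$ lie in one cyclic class of the irreducible chain $P|_{\mathcal C}$. Their $k$-step laws approach each other exponentially fast, so $\gamma_k(\mu,\cdot)$ decays exponentially. In both cases $\Gamma_{\mathcal C}$ is finite.

Fix $\mathcal C$. Let $\mathcal L_k$ be the map (1) with $\gamma_k$ in place of $\Gamma_{\mathcal C}$, and put
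$$\mathcal L(z)=\sum_{k\ge0}z^{k+1}\mathcal L_k,\qquad 0\le z\le1.$$
These maps preserve the cone of positive semidefinite tuples. By the Perron–Frobenius theorem for proper cones [2, Chapter 1], such a map has a nonzero eigenvector in the cone whose eigenvalue is its spectral radius.

The function $\rho(\mathcal L(z))$ is continuous, and it equals $0$ at $z=0$ and $R_{\mathcal C}$ at $z=1$. Write $\mathbf I$ for the tuple of identity matrices. Since $\mathcal L(z)^j\mathbf I\preceq z^j\mathcal L(1)^j\mathbf I$ for all $j$, we also have $\rho(\mathcal L(z))\le zR_{\mathcal C}$. Below, $V_t$ and $N$ denote tuples indexed by $\mathcal C$.

**Lower bounds.** Equation (7) implies $V_t\succeq N+\sum_{k<t}\mathcal L_kV_{t-1-k}$ for $t\ge 1$.

Suppose $R_{\mathcal C}>1$. Choose $z\in(0,1)$ and a nonzero $U\succeq0$ with $\mathcal L(z)U=U$, and then $\epsilon>0$ with $\epsilon\mathcal L(1)U\preceq N$. We claim that $V_t\succeq\epsilon z^{-t}U$ for all $t\ge1$. By induction, with an empty sum when $t=1$,
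$$V_t\succeq N+\epsilon z^{-t}\sum_{k=0}^{t-2}z^{k+1}\mathcal L_kU=N+\epsilon z^{-t}U-\epsilon\sum_{k\ge t-1}z^{k+1-t}\mathcal L_kU\succeq\epsilon z^{-t}U.$$

Suppose $R_{\mathcal C}=1$. Choose a nonzero $U\succeq0$ with $\mathcal L(1)U=U$, and $\epsilon>0$ with $\epsilon\sum_k(k+1)\mathcal L_kU\preceq N$. Then $V_t\succeq\epsilon tU$ for all $t\ge0$, because inductively
$$V_t\succeq N+\epsilon\sum_{k\ge0}(t-1-k)\mathcal L_kU\succeq\epsilon tU.$$
Here the added terms, those with $k\ge t$, are negative semidefinite.

If $\mathcal C$ is upstream of $\mu$, pick $w\in\mathcal C$ with $U_w\ne0$ and $k$ with $P^k(\mu,w)>0$. The corresponding term of (6) gives the lower bounds in (b) and (c). Those in (a) follow from Theorem 3.3.

**Upper bounds.** Suppose $0<z\le1$ and $\rho(\mathcal L(z))<1$. Put $U=\sum_{j\ge0}\mathcal L(z)^j\mathbf I$, so that $\mathcal L(z)U=U-\mathbf I$. For any nondecreasing positive sequence $a_t$, induction shows that
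$$V_t\preceq a_tz^{-t}\mathbf I+\sum_{k<t}\mathcal L_kV_{t-1-k}\ \ \text{for all }t\ge0\quad\Longrightarrow\quad V_t\preceq a_tz^{-t}U\ \ \text{for all }t\ge0.\tag{8}$$
We apply (8) to the components upstream of $\mu$ in topological order, treating the terms of (7) with $w\notin\mathcal C$ as an input. Nodes of $\mathcal M_u$ contribute $O(1)$ to (6) and (7), since only their initial innovation is nonzero.

Let $R(\mu)<1$ and take $z=1$. A closed component has no outside input, so its $V_t$ is bounded. In (6) and (7), a node of a closed component thus contributes $O(t)$. A node $w$ of a non-closed component contributes $O(\max_{s\le t}\|V_{s,w}\|)$, by exponential decay. Induction over components gives $r_{t,\mu}=O(t)$, and $r_{t,\mu}=O(1)$ if no closed component is upstream. This proves (a).

Let $R(\mu)=1$ and take any $z<1$. Since $\gamma_k\le1$, the same induction gives $r_{t,\mu}=O(z^{-t})$. This proves (b).

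Finally, $r^*_{t,\mu}$ is a positive constant, so (a)–(c) imply the stated criterion. ∎

### A.3 Proof of Theorem 3.5

Let $\mathcal C$ be a non-closed component. Put $Q=P|_{\mathcal C}$ and $Z(\mu,w)=\sum_{k\ge0}Q^k(\mu,w)^2$. A walk that leaves $\mathcal C$ never returns. For $\mu,w\in\mathcal C$ we therefore have
$$\gamma_k(\mu,w)=\sum_{\nu\in\mathcal C}Q(\mu,\nu)Q^k(\nu,w)^2-Q^{k+1}(\mu,w)^2.$$
Summing over $k$ gives
$$\Gamma_{\mathcal C}=I-(I-Q)Z.\tag{9}$$

**Sufficiency.** The row vector $y=\mathbf 1^\top(I-Q)^{-1}$ is positive. By (9), $y\Gamma_{\mathcal C}=y-\mathbf 1^\top Z<y$ in every coordinate. Since $\Gamma_{\mathcal C}$ is nonnegative, $\rho(\Gamma_{\mathcal C})<1$.

If $\rho(\Theta_n)\le1$, then (2) gives $R(\mu)<1$ for every $\mu\in\mathcal M_l^{\rm nc}$. Theorem 3.4 then yields the topological criterion.

**Necessity.** Let $p=\lfloor n/2\rfloor/n\in[1/3,1/2]$. Take models $1,\dots,m$ and one natural source. Each model $j\ge2$ draws a fraction $p$ of its data from itself and the rest from $j-1$. Model $1$ draws a fraction $p$ from the natural source and the rest from $m$. These models form one component $\mathcal C\subseteq\mathcal M_l^{\rm nc}$.

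Let $q=\rho(Q)<1$, with positive left eigenvector $\pi$. In $m$ steps the walk departs from node $1$ at most once, so all row sums of $Q^m$ are at least $1/2$. Thus $q\ge2^{-1/m}$ and $1-q\le1/m$.

Let $M_k$ be the largest entry of $Q^k$. It is nonincreasing in $k$, and $\pi Z\le(\sum_kq^kM_k)\pi$. For every $\ell$, (9) gives
$$\pi\Gamma_{\mathcal C}=\pi-(1-q)\pi Z\ge(1-\ell/m-M_\ell)\,\pi.$$

The matrix $Q$ is entrywise at most the transition matrix of the walk on the $m$-cycle that holds with probability $p$ and otherwise steps back by one. For $\ell<m$, it follows that $M_\ell$ is at most the largest atom of $\mathrm{Binomial}(\ell,p)$, which is $O(\ell^{-1/2})$. Taking $\ell=\lfloor\sqrt m\rfloor$ shows that $\rho(\Gamma_{\mathcal C})\to1$ as $m\to\infty$.

If $\rho(\Theta_n)>1$, then $R_{\mathcal C}>1$ for large $m$, and Theorem 3.4(c) applies. The Gaussian statement follows from Proposition 3.2(a). ∎

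### A.4 Proof of Theorem 4.1

Constants in this proof are independent of $n$ and $t$. Integrating (3) along segments shows that $\Phi(b)\asymp\|b-\beta_*\|^2$ and that
$$\Phi\big(b+\eta(\beta_*-b)\big)\le(1-c_0^2\eta)\,\Phi(b),\qquad0\le\eta\le1.\tag{10}$$
Put $\psi(b,z)=-H(b)^{-1}\nabla L(b,z)$. The following lemma, proved in Appendix C.1, bounds the linearization error by the decrease of the potential.

**Lemma A.1.** *Let $b_1,\dots,b_m\in\mathcal B$ have mean $\bar b$. Let $z_i\sim\mathsf P_{b_i}$ be independent, and let $\hat\beta$ be the fit to these samples. Then*
$$\hat\beta=\bar b+\frac1m\sum_i\psi(b_i,z_i)+\zeta,\qquad\text{where}\qquad \mathbb E\Phi(\hat\beta)+c\,\mathbb E\|\zeta\|\le\frac1m\sum_i\Phi(b_i)+\frac Cm.$$

**Step 1: upper bounds.** Fix $t$ and $\mu\in\mathcal M_l$. Put $Y_s=\sum_wJ_{t,s}(\mu,w)\Phi(\hat\beta_{s,w})$, and write $\mathbb E_u=\mathbb E[\,\cdot\mid\mathcal F_u]$. Let $\zeta_{s,w}$ be the remainder in the fit of $w$ at cycle $s$. Multiply the lemma's inequality by $J_{t,s}(\mu,w)$ and telescope. For $0\le u<t$ this gives
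$$\mathbb E_u\Phi(\hat\beta_{t,\mu})+c\sum_{s=u+1}^t\sum_{w\in\mathcal M_l}J_{t,s}(\mu,w)\,\mathbb E_u\|\zeta_{s,w}\|\le Y_u+\frac Cn\sum_{s=u+1}^th_{t,s}(\mu).\tag{11}$$
The lemma with all $b_i=\beta_*$ gives $\mathbb EY_0\le C/n$. Taking $u=0$ and using compactness, we get $r_{t,\mu}\le C(t\wedge n)/n$. On $\mathcal M_l^{\rm nc}$, Lemma 2.1 improves this to $C/n$.

**Step 2: a conditional lower bound.** Iterating the expansion in the lemma gives
$$e_{t,\mu}=\sum_wJ_{t,u}(\mu,w)e_{u,w}+M+\sum_{s=u+1}^t\sum_{w\in\mathcal M_l}J_{t,s}(\mu,w)\zeta_{s,w},$$
where
$$M=\sum_{s=u+1}^t\sum_i\omega_{s,i}\,\psi(b_{s,i},z_{s,i}),\qquad \omega_{s,i}=\sum_{w\ni i}\frac{J_{t,s}(\mu,w)}{n_{s,w}}.$$
Here $b_{s,i}$ is the parameter that generated sample $z_{s,i}$. Each cycle uses at most $K\kappa n$ samples, and $\sum_i\omega_{s,i}=h_{t,s}(\mu)$. Hence
$$v:=\sum_{s,i}\omega_{s,i}^2\ge\frac1{K\kappa n}\sum_{s=u+1}^th_{t,s}(\mu)^2.$$

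The first coordinate $M_1$ is a sum of martingale differences, and Assumption 3 gives $\mathbb E_uM_1^2\ge cv$. Burkholder's inequality $\mathbb E(\sum d_j)^4\le C\,\mathbb E(\sum d_j^2)^2$ [8, Theorem 2.10] gives $\mathbb E_uM_1^4\le Cv^2$. By Hölder's inequality,
$$\mathbb E_u\|M\|\ge(\mathbb E_uM_1^2)^{3/2}(\mathbb E_uM_1^4)^{-1/2}\ge c\sqrt v.$$
Because $M$ is conditionally centered, $\mathbb E_u\|y+M\|\ge\frac12\mathbb E_u\|M\|$ for every $\mathcal F_u$-measurable $y$. Bounding the remainders by (11), we obtain
$$\mathbb E_u\|e_{t,\mu}\|\ge c\Big(\frac1n\sum_{s=u+1}^th_{t,s}(\mu)^2\Big)^{1/2}-C\Big(\frac{t-u}n+Y_u\Big).\tag{12}$$

For $\mu\in\mathcal M_l^{\rm nc}$, take $u=t-1$. The parents of $\mu$ lie in $\mathcal M_l^{\rm nc}\cup\mathcal M_u$, so $\mathbb EY_u\le C/n$. Thus $r_{t,\mu}\ge c/n$ for large $n$. Applying these upper and lower bounds to a model whose only parent is a natural source shows that $r^*_{t,\mu}\asymp1/n$.

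For $\mu\in\mathcal M_l^{\rm c}$, Lemma 2.1 turns (12) into
$$\mathbb E_u\|e_{t,\mu}\|\ge c_1\sqrt{\frac{t-u}n}-C_1\Big(\frac{t-u}n+Y_u\Big).\tag{13}$$
Fix a sufficiently small constant $\epsilon>0$. If $t\le\epsilon n$, take $u=0$. Since $\mathbb EY_0\le Ct/n$, we get $r_{t,\mu}\ge ct/n$.

If $t>\epsilon n$, take $u=t-\lfloor\epsilon n\rfloor$, with $n\ge1/\epsilon$. On the event $\mathcal A=\{Y_u\le\epsilon\}$, the right side of (13) is at least $c_1\sqrt{\epsilon/2}-2C_1\epsilon>0$. It remains to prove that $\mathbb P(\mathcal A)\ge c$, uniformly in $n$ and $t$.

**Step 3: a change of measure.** Let $\eta=A/n\le1$, with a constant $A$ chosen below. Define a law $\widetilde{\mathbb P}$ on the data through cycle $u$ as follows. In the last $u\wedge n$ cycles, each sample that would be drawn from $\mathsf P_b$ is instead drawn from $\mathsf P_{b+\eta(\beta_*-b)}$. At most $K\kappa n^2$ samples are affected, so the chain rule gives
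$$\mathrm{KL}(\widetilde{\mathbb P}\|\mathbb P)\le Cn^2\eta^2=CA^2.$$

Let $\phi_s=\max_w\widetilde{\mathbb E}\,\Phi(\hat\beta_{s,w})$. Models in $\mathcal M_u$ contribute at most $C/n$ to this maximum. In each modified cycle, Lemma A.1 and (10) therefore give
$$\phi_s\le(1-c_0^2\eta)\phi_{s-1}+C/n.$$
This recursion either runs for $n$ cycles from a bounded value, or starts from $\phi_0\le C/n$. In both cases,
$$\phi_u\le C\big(e^{-c_0^2A}+A^{-1}+n^{-1}\big).$$
Choose $A$, and then $n_0$, so that the right side is at most $\epsilon/2$. Markov's inequality gives $\widetilde{\mathbb P}(\mathcal A)\ge1/2$. By the data processing inequality,
$$CA^2\ge\widetilde{\mathbb P}(\mathcal A)\log\frac1{\mathbb P(\mathcal A)}-\log2.$$
Hence $\mathbb P(\mathcal A)\ge\frac14e^{-2CA^2}$, as required. ∎

## B Technical lemmas for linear regression

### B.1 Proof of Lemma 3.1

The matrices $G_i$ are exchangeable and sum to zero, so $\mathbb EG_i=0$. With $\delta_i=b_i-\bar b$,
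$$\hat\beta-\bar b=\sum_iG_i\delta_i+S_n^{-1}\sum_ix_i\varepsilon_i.$$
The two terms are centered and uncorrelated, and the second has covariance $\sigma^2\mathbb ES_n^{-1}$.

For any matrix $M$ and $i\ne j$, exchangeability and $\sum_jG_j=0$ give
$$\mathbb E[G_iMG_j^\top]=-\frac{1}{n-1}\mathbb E[G_1MG_1^\top].$$
Also $\sum_{i\ne j}\delta_i\delta_j^\top=-nD$. The first term therefore has covariance $(1+\frac1{n-1})\,\mathbb E[G_1(nD)G_1^\top]=\Theta_n(D)$. ∎

### B.2 Proof of Proposition 3.2

We use the identity $\mathbb EG_1^\top G_1=\mathbb ET_1^\top T_1-I/n^2$.

**(a)** This matrix is a multiple of $I$ by rotation invariance. Write $S=S_n$. We use the following standard facts about Gaussian matrices [10]:

- $\mathbb E\operatorname{Tr}S^{-1}=d/(n-d-1)$;
- $\operatorname{Tr}S\sim\chi^2_{nd}$ is independent of $S/\operatorname{Tr}S$;
- $x_1=S^{1/2}u$, where $u$ is independent of $S$ and is distributed as the first $d$ coordinates of a uniform unit vector in $\mathbb R^n$.

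The first two facts and $\mathbb E(1/\operatorname{Tr}S)=1/(nd-2)$ give
$$\mathbb E[\operatorname{Tr}S\operatorname{Tr}S^{-1}]=\frac{d(nd-2)}{n-d-1}.$$
The third fact and the fourth moments of the sphere give
$$\mathbb E\operatorname{Tr}T_1^\top T_1=\mathbb E[(u^\top Su)(u^\top S^{-1}u)]=\frac{\mathbb E[\operatorname{Tr}S\operatorname{Tr}S^{-1}]+2d}{n(n+2)}=\frac{d(n-2)(d+2)}{n(n+2)(n-d-1)}.$$
Thus $n$ is admissible and
$$\theta_n-1=\frac n{n-1}\Big(\frac{(n-2)(d+2)}{(n+2)(n-d-1)}-1\Big),$$
which simplifies to the stated formula. The factor $n(n-2d-1)+2$ is at least $2$ for $n\ge2d+1$. It is at most $2-n<0$ for $d+2\le n\le2d$.

**(b)** Mourtada [12, Theorem 4] proves that, under the small-ball condition and for $m\ge6d/\gamma$,
$$\mathbb P\big(\lambda_{\min}(S_m/m)\le u\big)\le(C'u)^{\gamma m/6},\qquad u\in(0,1),$$
where $C'$ depends only on $A$ and $\gamma$. For $m\ge18d/\gamma$, integration gives $\mathbb E\operatorname{Tr}S_m^{-2}\le Cd/m^2$.

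Let $S'=S_n-x_1x_1^\top$, which is independent of $x_1$. The Sherman–Morrison formula gives $\|S_n^{-1}x_1\|\le\|S'^{-1}x_1\|$. Diagonalizing $S'$ and using the fourth-moment bound, we find that for unit $v$,
$$\mathbb E\|T_1v\|^2\le\mathbb E\big[(v^\top x_1)^2\,x_1^\top S'^{-2}x_1\big]\le A\,\mathbb E\operatorname{Tr}S'^{-2}\le Cd/n^2.$$
Both claims follow after enlarging $C$. ∎

### B.3 Proof of Proposition 3.7

Use $m$ samples on each edge, $n=2m$ samples at initialization, and standard Gaussian noise. Let $x=Dx^0$, where $x^0\sim\mathsf N(0,I_2)$ and $D$ is independent of $x^0$. Take $D=I$ with probability $1-\eta$, and take each of $\operatorname{diag}(\Lambda,1)$ and $\operatorname{diag}(1,\Lambda)$ with probability $\eta/2$, where $\Lambda\ge1$.

This law is invariant under signed permutations, so $\mathbb Exx^\top$ and $\mathbb ET_1^\top T_1$ are multiples of $I$. Rescaling $x$ to unit covariance does not change $T_1$.

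**The hypotheses of [19] hold.** Their concentration assumption has two parts. Each matrix $S_n^{-1}X^\top X$, with $X$ the design on an edge, must be within $\delta$ of $I/2$ except with probability $\gamma_1$. The normalized Gram matrices must have bounded norm except with probability $\gamma_2$. The required smallness of $\delta,\gamma_1,\gamma_2$ depends only on the graph and the proportions.

Choose $m\ge12$ so that standard Gaussian designs meet these requirements with half the permitted failure probabilities. Then choose $\eta>0$ with $n\eta\le(\gamma_1\wedge\gamma_2)/2$. The assumption now holds for every $\Lambda$.

Among any $m$ rows, at least four share the same $D$. The inverse Gram matrix therefore has expected trace at most $2/(4-2-1)=2$. This verifies their rank and moment assumption. It also gives admissibility, because $\|T_1\|^2\le\|x_1\|^2\operatorname{Tr}S'^{-1}$, with $S'$ as in Appendix B.2. The remaining hypotheses hold because the data are i.i.d., the noise is Gaussian and the sample sizes are constant.

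**The model collapses.** With probability $(\eta/2)^n$, all rows have $D=\operatorname{diag}(\Lambda,1)$. On this event $T_1=D^{-1}T_1^0D$, where $T_1^0$ is computed from the vectors $x_i^0$. The $(2,1)$ entry of $T_1$ is then $\Lambda(T_1^0)_{21}$, and $(T_1^0)_{21}\ne0$ almost surely. Hence $\theta_n\to\infty$ as $\Lambda\to\infty$.

By Example 3.6, $R=\theta_n/3>1$ for large $\Lambda$, and Theorem 3.4(c) applies. ∎

## C Technical lemmas for M-estimation

### C.1 Proof of Lemma A.1

Define
$$F(\beta)=\frac1m\sum_iL(\beta,z_i),\qquad W(\beta)=\nabla F(\beta)-\frac1m\sum_ig(\beta,b_i),$$
$$Z=\sup_{\mathcal B}\big(\|W\|+\|\nabla W\|\big),\qquad\Delta=\frac1m\sum_i\|\hat\beta-b_i\|^2.$$
Then $\Delta=\|\hat\beta-\bar b\|^2+\Delta_0$, where $\Delta_0=\frac1m\sum_i\|b_i-\bar b\|^2$.

Each coordinate of $W$ or $\nabla W$ is a centered average of independent functions that are bounded by $G(z_i)$ and are $G(z_i)$-Lipschitz. After symmetrization, the process is conditionally sub-Gaussian for the metric $m^{-1}(\sum_iG(z_i)^2)^{1/2}\|\beta-\beta'\|$. Since $\mathcal B\subset\mathbb R^d$ has a finite entropy integral, Dudley's maximal inequality [16, Sections 2.2–2.3] gives $\mathbb EZ^2\le C/m$.

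**Decrease of the potential.** Optimality gives $\langle\nabla F(\hat\beta),\beta-\hat\beta\rangle\ge0$ for all $\beta\in\mathcal B$. Minimizing over the ball about $a(\hat\beta)$ yields
$$\langle\nabla F(\hat\beta),a(\hat\beta)-\hat\beta\rangle\ge\tau\|\nabla F(\hat\beta)\|.$$
This use of an interior ball to control a boundary term comes from the theory of reflected diffusions [14].

Let $f(\beta)=\langle W(\beta),a(\beta)-\beta\rangle$. Averaging (4) with $\beta=\hat\beta$ and $b=b_i$ gives
$$\Phi(\hat\beta)+\tau\|\nabla F(\hat\beta)\|+c_0\Delta\le\frac1m\sum_i\Phi(b_i)+f(\hat\beta).$$
The function $f$ is $CZ$-Lipschitz, so
$$f(\hat\beta)\le f(\bar b)+CZ\sqrt\Delta\le f(\bar b)+c_0\Delta/2+CZ^2.$$
Since $\mathbb Ef(\bar b)=0$, we conclude that
$$\mathbb E\Big[\Phi(\hat\beta)+\tau\|\nabla F(\hat\beta)\|+\frac{c_0}2\Delta\Big]\le\frac1m\sum_i\Phi(b_i)+\frac Cm.\tag{14}$$

**The remainder.** Differentiating $g(\beta,\beta)=0$ shows that $\partial_bg(\beta,b)|_{b=\beta}=-H(\beta)$. Hence, uniformly on $\mathcal B^2$,
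$$g(\beta,b)=H(\beta)(\beta-b)+O(\|\beta-b\|^2).\tag{15}$$
Averaging (15) with $\beta=\hat\beta$ and $b=b_i$ gives
$$\hat\beta-\bar b=H(\hat\beta)^{-1}\big(\nabla F(\hat\beta)-W(\hat\beta)\big)+O(\Delta).$$
The map $H^{-1}W$ is $CZ$-Lipschitz, so
$$\big\|\hat\beta-\bar b+H(\bar b)^{-1}W(\bar b)\big\|\le C\big(\|\nabla F(\hat\beta)\|+\Delta+Z^2\big).$$

Finally, the functions $\chi_i(\beta)=H(\beta)^{-1}(\nabla L(\beta,z_i)-g(\beta,b_i))$ are independent, centered and $C(1+G(z_i))$-Lipschitz. They satisfy $\chi_i(b_i)=-\psi(b_i,z_i)$. Therefore
$$\mathbb E\Big\|H(\bar b)^{-1}W(\bar b)+\frac1m\sum_i\psi(b_i,z_i)\Big\|=\mathbb E\Big\|\frac1m\sum_i\big(\chi_i(\bar b)-\chi_i(b_i)\big)\Big\|\le C\sqrt{\frac{\Delta_0}m}\le C\Big(\mathbb E\Delta+\frac1m\Big).$$
The last two bounds give $\mathbb E\|\zeta\|\le C(\mathbb E\|\nabla F(\hat\beta)\|+\mathbb E\Delta+1/m)$. Combining this with (14) proves the lemma. ∎

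### C.2 Proof of Proposition 4.2

**(a)** Here $H=\nabla^2\Psi$. Take $a\equiv\beta_*$ and
$$\Phi(\beta)=\Psi(\beta_*)-\Psi(\beta)-\langle\nabla\Psi(\beta),\beta_*-\beta\rangle.$$
Then $\nabla\Phi(\beta)=H(\beta)(\beta-\beta_*)$, which gives (3). Condition (4) follows from the three-point identity for Bregman divergences [4]:
$$\Phi(b)-\Phi(\beta)-\langle g(\beta,b),\beta_*-\beta\rangle=\Psi(\beta)-\Psi(b)-\langle\nabla\Psi(b),\beta-b\rangle\ge c\|\beta-b\|^2.$$

**(b)** Let the ball have radius $r$, and put $H_*=H(\beta_*)$. Take
$$\Phi(\beta)=\tfrac12(\beta-\beta_*)^\top H_*(\beta-\beta_*),\qquad a(\beta)=\beta-H(\beta)^{-1}H_*(\beta-\beta_*).$$
Condition (3) is immediate. Since $H^{-1}$ is Lipschitz, so is $a$, and $\|a(\beta)-\beta_*\|\le Cr^2\le r/2$ for small $r$. We may thus take $\tau=r/2$. By (15),
$$\langle g(\beta,b),a(\beta)-\beta\rangle=\langle\nabla\Phi(\beta),b-\beta\rangle+O(r\|\beta-b\|^2).$$
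Strong convexity of $\Phi$ gives (4) once $r$ is small enough. ∎
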